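\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\Large\textbf{Spectral Identifiability of the Koopman Realisation:\\ An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An explanation of a neural network should not depend on the sample used to find it. Dhor and Chen propose the spectrum of a Koopman realisation as an object with this property. Their main theorem states that least squares on $M$ samples recovers the eigenvalues and eigenvectors at rate $M^{-1/2}$, up to permutation. Their proof uses matrix concentration, continuity of eigenvalues and contour integrals of resolvents. We give a short proof that imports only the size of a net on the sphere and Schur triangularisation. A single inequality locates each eigenvalue together with its eigenvector, and the permutation exists because the rows of a unitary matrix have length one. We obtain both of the original error bounds, with universal constants and with one factor removed. One correction is unavoidable: the printed sample threshold ignores the controls, and we show that the theorem is false with that threshold. We supply the missing term, with the optimal dependence on the control dimension.
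\end{abstract}

\section{Introduction}
\label{sec:intro}

Mechanistic interpretability extracts structure from a network's activations, and it needs guarantees that another sample of activations would give the same structure. Dhor and Chen \cite{DC} approach this by reading a transformer layer as one step of a controlled system,
\begin{equation}
\label{eq:recurrence}
x_{\ell+1}=F(x_\ell,u_\ell)=x_\ell+u_\ell+m(x_\ell+u_\ell),
\end{equation}
with residual stream $x_\ell$, attention write $u_\ell\in\R^p$ and MLP $m$. If the span of $N$ observables is preserved by $F$, the control-averaged dynamics act on it through an $N\times N$ matrix $A$. Their main result \cite[Theorem~6.1]{DC} bounds the distance between the eigenpairs of $A$ and those of its least-squares estimate.

We ask: \emph{how much machinery does this theorem need?} The statistical half needs an exponential moment of one real random variable, followed by the two normal equations. The spectral half needs one observation. In the eigenbasis of $A$, an estimated eigenvalue near $\lambda_k$ has its left and right eigenvectors concentrated on coordinate $k$. Two such eigenvalues, placed first and last in a Schur form, would give two orthonormal vectors concentrated on the same coordinate, which is impossible.

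The proof also exposes an omission. The argument of \cite[Section~6.4]{DC} analyses the regression without controls and absorbs their effect into a universal constant. That effect depends on the dimension and the excitation level of the controls, so the sample threshold must depend on them too.

\begin{tcolorbox}[colback=white,colframe=black!25,boxrule=0.4pt]
\textbf{Contributions.}
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item We prove the eigenvalue and eigenvector bounds of \cite[Theorem~6.1]{DC} from three elementary lemmas, using no result of that paper (Theorem~\ref{thm:main}).
\item We treat the full estimator, controls included. They contribute a term of order $1/M$, which affects the threshold and leaves the error constants universal (Lemma~\ref{lem:operator}).
\item We show that the printed threshold is insufficient, and that a valid one must be quadratic in the control dimension, as ours is (Propositions~\ref{prop:p} and~\ref{prop:eta}).
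\end{itemize}
\end{tcolorbox}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setup} fixes the model. The theorem and its whole proof are in Section~\ref{sec:main}. Section~\ref{sec:necessity} gives the counterexamples, on which the proof does not depend, and Section~\ref{sec:discussion} records the limitations.

\section{Background and Related Work}
\label{sec:related}

The estimator is extended dynamic mode decomposition \cite{WKR} with control \cite{PBK}, abbreviated EDMDc. Finite-data bounds for EDMD matrices appear in \cite{Nuske,Philipp,Fassler}, and non-asymptotic bounds for Koopman eigenvalues and eigenfunctions in \cite{Kostic}. Wu \cite{Wu} uses the block structure of EDMDc to study identifiability of the control channel. The closest work is \cite{DC}, which contains the only earlier argument we know for the theorem considered here. We keep its plan of first bounding $\|\hat A_M-A\|$ and then perturbing the spectrum.

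Our statistical tools are standard. Lemma~\ref{lem:average} combines Bernstein's expansion of the exponential moment with the usual net argument \cite[Chapters~2 and~4]{Vershynin}. Eliminating one block of regressors goes back to Frisch and Waugh \cite{FW}, and it is a familiar principle that an orthogonal nuisance enters only through a product of two errors \cite{DML}. It is also known that misspecified least squares with $p$ regressors can have bias of order $p/M$ \cite{Mammen,CJM,CKR}. Proposition~\ref{prop:p} exhibits this bias within the hypotheses of \cite{DC}.

The residual inequality in Lemma~\ref{lem:spectral} is the one behind the theorems of Bauer and Fike \cite{BF} and Davis and Kahan \cite{DK}. To count the eigenvalues in each inclusion disc, one usually deforms the matrix continuously, as \cite{DC} does; Li and Zhang \cite{LZ} explain the care this requires. Fixed-point arguments are an alternative \cite{Stewart,BKU}. We instead use the classical orthogonality of left and right eigenvectors, in a Schur form so that multiple eigenvalues are covered as well. We know no reference for this way of counting, although it may be folklore.

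\section{Problem Formulation}
\label{sec:setup}

\subsection{The data and the EDMDc estimator}

We use the sampling model of \cite[Sections~4.1 and~6.3]{DC}. The pairs $(x_i,u_i)$, $1\le i\le M$, are independent copies of $(x,u)\sim\mu\otimes\nu$. The control $u\in\R^p$ is centred, and $\mu$ is invariant, so that $F(x,u)\sim\mu$. For a square-integrable dictionary $\Psi$ with values in $\C^N$, put
\[
\psi=\Psi(x),\qquad y=\Psi(F(x,u)),\qquad G_\Psi=\E[\psi\psi^*],\qquad G_u=\E[uu^*].
\]
The EDMDc estimator $(\hat A_M,\hat B_M)$ minimises $\sum_i\|y_i-A'\psi_i-B'u_i\|^2$ over $(A',B')$. Our bounds hold for every minimiser, including the pseudo-inverse solution. Unmarked norms are Euclidean or operator norms. For vector-valued functions $f,g$ of $(x,u)$ we write
\[
S_{fg}=\frac1M\sum_{i=1}^M f_i\,g_i^* .
\]

\subsection{Assumptions and the Koopman realisation}

\begin{assumption}[Dictionary invariance]
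\label{ass:inv}
For $\nu$-almost every $u$ there is a matrix $A_u$ with $\Psi(F(\cdot,u))=A_u\Psi$ in $L^2(\mu)$.
\end{assumption}

We shall assume $G_\Psi\succ0$. Then $A_u=\E[y\psi^*\mid u]\,G_\Psi^{-1}$ is integrable, and the matrix to be identified is $A=\E A_u$. Since $x$ and $u$ are independent,
\begin{equation}
\label{eq:condexp}
\E[y\mid x]=A\psi .
\end{equation}

\begin{assumption}[Persistent excitation]
\label{ass:exc}
For some $\eta>0$, the probability that $S_{uu}\succeq\eta I$ tends to one as $M\to\infty$.
\end{assumption}

We use only its consequence $G_u\succeq\eta I$, which follows from the law of large numbers.

\begin{assumption}[Spectral separation]
\label{ass:sep}
The eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$ satisfy $|\lambda_j-\lambda_k|\ge\Delta>0$ for $j\ne k$.
\end{assumption}

For $N\ge2$ this implies $\Delta\le2(1+\|A\|)$. For $N=1$, where there is no gap, we adopt this inequality as a convention.

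\section{Spectral Identifiability}
\label{sec:main}

\subsection{Regularity conditions and statement}

A random vector $f$ is \emph{$L$-sub-Gaussian} if $\E\exp(|v^*f|^2/L^2)\le2$ for every unit vector $v$. Expanding the exponential gives
\begin{equation}
\label{eq:moments}
\E|v^*f|^2\le L^2,\qquad \E|v^*f|^4\le2L^4 .
\end{equation}
By convexity, sub-Gaussian constants add under sums and are preserved by conditional expectation. The regularity conditions of \cite{DC} are:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.2em,itemsep=1pt]
\item $G_\Psi\succeq\eta_\Psi I$ with $\eta_\Psi>0$;
\item $\E[\psi u^*]=0$, which is automatic under $\mu\otimes\nu$;
\item $\psi$ and $u$ are $L$-sub-Gaussian;
\item $A=V\Lambda V^{-1}$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ and $\|V\|\,\|V^{-1}\|\le\kappa_0$.
\end{enumerate}
As $y$ has the same law as $\psi$, it is $L$-sub-Gaussian too. Let $v_k$ be the $k$th column of $V$, scaled to unit length.

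\begin{theorem}[Spectral identifiability, with the threshold corrected]
\label{thm:main}
There are universal constants $c_0,c_1,c_2$ with the following property. Suppose that Assumptions~\ref{ass:inv}--\ref{ass:sep} and (R1)--(R4) hold. Let $\delta\in(0,1/2)$ and $n=N+\log(1/\delta)$, and put
\[
M_0=\frac{c_0\,\kappa_0^2L^4(1+\|A\|)^2}{\eta_\Psi^2\,\Delta^2}\,n,
\qquad
M_1=\Bigl(\frac{L^2}{\eta}\Bigr)^{4}\,\frac{(n+p)^2}{n}.
\]
If $M\ge\max(M_0,M_1)$, then with probability at least $1-\delta$ there is a permutation $\pi$ for which the eigenvalues $\hat\lambda_k$ and the suitably phased unit eigenvectors $\hat v_k$ of $\hat A_M$ satisfy
\begin{align}
\max_k|\hat\lambda_k-\lambda_{\pi(k)}|&\le\frac{c_1\,\kappa_0L^2(1+\|A\|)}{\eta_\Psi}\sqrt{\frac nM},\label{eq:values}\\
\max_k\|\hat v_k-v_{\pi(k)}\|&\le\frac{c_2\,\kappa_0^2L^2(1+\|A\|)}{\eta_\Psi\,\Delta}\sqrt{\frac nM}.\label{eq:vectors}
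\end{align}
Moreover, the factor $1+\|A\|$ can be deleted from \eqref{eq:values} and \eqref{eq:vectors}.
\end{theorem}

The threshold $M_0$ and the two bounds are exactly those of \cite[Theorem~6.1]{DC}. The only added hypothesis is $M\ge M_1$, and Section~\ref{sec:necessity} shows that a threshold depending on both $p$ and $\eta$ is necessary. Since $\eta_\Psi\le L^2$, we have $M_0\ge c_0n/4$. Hence the printed statement holds as it stands once its constant $c_0$ is at least $4(L^2/\eta)^4(1+p/N)^2$, with $c_1$ and $c_2$ still universal.

\subsection{Proof strategy}

We import two textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3.2em,itemsep=1pt]
\item The unit sphere of $\C^d=\R^{2d}$ has a $\frac14$-net with at most $9^{2d}$ points \cite[Corollary~4.2.13]{Vershynin}.
\item For any square matrix $T$ and any ordering of its eigenvalues, listed with multiplicity, there is a unitary $U$ such that $U^*TU$ is upper triangular with that diagonal \cite[Theorem~2.3.1]{HJ}.
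\end{enumerate}
The two proofs compare as follows.

\begin{center}
\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & In \cite{DC} & Here\\
\midrule
Concentration & Covariance theorem and matrix Bernstein & Markov's inequality and (F1)\\
Least squares & Perturbation of an inverse, with a remainder & The two normal equations\\
Eigenvalues & Bauer--Fike theorem & Inequality \eqref{eq:key}\\
Permutation & Continuous deformation of the spectrum & The same inequality and (F2)\\
Eigenvectors & Riesz projectors and resolvent estimates & The same inequality\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Step 1: averages of outer products}

\begin{lemma}[Outer products]
\label{lem:average}
Let $f$ and $g$ be $L_f$- and $L_g$-sub-Gaussian, each of dimension at most $t\le M$, and put $\theta=\sqrt{t/M}$. Suppose that $L_fL_g\le b$ and that $\|v^*fg^*w\|_{L^2}\le\sigma$ for all unit $v,w$. Then, with probability at least $1-e^{-3t}$,
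\[
\|S_{fg}-\E[fg^*]\|\le30\,\theta\,(\sigma+b\,\theta^{1/3}).
\]
\end{lemma}

By Cauchy--Schwarz and \eqref{eq:moments}, one may always take $\sigma=\sqrt2\,b$.

\begin{proof}
Fix unit vectors $v,w$ and let $Z=\re(v^*fg^*w)$. Since $|Z|/b$ is at most the average of $|v^*f|^2/L_f^2$ and $|w^*g|^2/L_g^2$, convexity gives $\E e^{|Z|/b}\le2$. Put $s=\theta/(\sigma+b\theta^{1/3})$, so that $s\sigma\le\theta$ and $(sb)^3\le\theta^2\le1$. The exponential series yields
\[
\E e^{sZ}\le1+s\,\E Z+\tfrac12(s\sigma)^2+(sb)^3\,\E e^{|Z|/b}\le\exp(s\,\E Z+3\theta^2).
\]
By Markov's inequality for $\exp\bigl(s\sum_i(Z_i-\E Z)\bigr)$, the sample mean of $Z$ exceeds $\E Z+15\theta^2/s$ with probability at most $e^{3t-15t}$.

Take a union bound over the pairs $(v,w)$ from the two nets in (F1), of which there are at most $9^{4t}\le e^{9t}$. For any matrix $T$, the pair nearest to its top singular vectors has $\re(v^*Tw)\ge\|T\|/2$. Apply this to $T=S_{fg}-\E[fg^*]$.
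\end{proof}

\subsection{Step 2: the normal equations}

\begin{lemma}[Operator-norm bound]
\label{lem:operator}
Under Assumptions~\ref{ass:inv} and~\ref{ass:exc} and (R1)--(R3), let $C=2\cdot10^5$ and
\begin{equation}
\label{eq:eps}
\varepsilon=\frac{CL^2}{\eta_\Psi}\left(\sqrt{\frac nM}+\frac{L^4}{\eta^2}\,\frac{n+p}{M}\right).
\end{equation}
If $\varepsilon\le1$, then $\|\hat A_M-A\|\le\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{Normalisation.} Divide $\psi$ and $y$ by $L$, and replace the regressor $u$ by $G_u^{-1/2}u$. This changes neither $A$ nor the possible values of $\hat A_M$. Now $\psi$ and $y$ are $1$-sub-Gaussian, and so is $A\psi$ by \eqref{eq:condexp}. Also $G_\Psi\succeq\tau I$, $G_u=I$, and $u$ is $K$-sub-Gaussian, where $\tau=\eta_\Psi/L^2\le1$ and $K=L/\sqrt\eta\ge1$. Put
\[
B=\E[yu^*],\qquad r=y-A\psi-Bu .
\]
Cauchy--Schwarz gives $\|B\|\le1$, so $r$ is $3K$-sub-Gaussian. By \eqref{eq:condexp} and (R2), $\E[r\psi^*]=0$ and $\E[ru^*]=0$.

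\emph{Concentration.} Let $\theta_0=\sqrt{n/M}$ and $\theta_1=\sqrt{(n+p)/M}$. Both are at most $1$, because $\varepsilon\le1$. For unit $v,w$, the three terms of $r$ give $\|v^*r\psi^*w\|_{L^2}\le\sqrt2+\sqrt2+1<4$, where the last term uses the independence of $u$ and $\psi$. Apply Lemma~\ref{lem:average} twice with $g=\psi$ and $(t,b,\sigma)=(n,3K,4)$, and three times with $g=u$ and $(t,b,\sigma)=(n+p,3K^2,3\sqrt2K^2)$. Outside an event of probability at most $5e^{-3n}\le\delta$,
\begin{align*}
\|S_{\psi\psi}-G_\Psi\|,\ \|S_{r\psi}\|&\le\alpha\coloneqq210\,\theta_0+90K^3\theta_0^2,\\
\|S_{uu}-I\|,\ \|S_{\psi u}\|,\ \|S_{ru}\|&\le\beta\coloneqq220K^2\theta_1 .
\end{align*}
In the first line we used $K\theta_0^{1/3}\le1+K^3\theta_0$. Note that $\alpha+2\beta^2\le10^5(\theta_0+K^4\theta_1^2)=\tau\varepsilon/2$. In particular $\beta\le\frac12$.

\emph{Elimination.} With $D=\hat A_M-A$ and $H=\hat B_M-B$, the normal equations are
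\[
DS_{\psi u}+HS_{uu}=S_{ru},\qquad DS_{\psi\psi}+HS_{u\psi}=S_{r\psi}.
\]
As $S_{uu}\succeq\frac12I$, the first gives $\|H\|\le2\beta(1+\|D\|)$. The second then gives
\[
\tau\|D\|\le\|DG_\Psi\|\le\alpha+\alpha\|D\|+\beta\|H\|\le(\alpha+2\beta^2)(1+\|D\|)\le\frac{\tau\varepsilon}{2}(1+\|D\|).
\]
Since $\varepsilon\le1$, it follows that $\|D\|\le\varepsilon$.
\end{proof}

\subsection{Step 3: eigenvalues, permutation and eigenvectors from one inequality}

\begin{lemma}[Perturbation of all eigenpairs]
\label{lem:spectral}
Let $A$ satisfy Assumption~\ref{ass:sep} and (R4), and suppose that $\kappa_0\|\hat A-A\|\le\rho\le\Delta/3$. Then there is a permutation $\pi$ such that the eigenvalues and suitably phased unit eigenvectors of $\hat A$ satisfy, for every $k$,
\[
|\hat\lambda_k-\lambda_{\pi(k)}|\le\rho,\qquad\|\hat v_k-v_{\pi(k)}\|\le3\kappa_0\rho/\Delta .
\]
\end{lemma}

\begin{proof}
Let $T=V^{-1}\hat AV$, so that $\|T-\Lambda\|\le\rho$. If $w$ is a unit vector with $Tw=zw$ or $w^*T=zw^*$, then $(\Lambda-z)w=(\Lambda-T)w$ or $w^*(\Lambda-z)=w^*(\Lambda-T)$. In either case
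\begin{equation}
\label{eq:key}
\sum_j|\lambda_j-z|^2\,|w_j|^2\le\rho^2 .
\end{equation}
Hence some $\lambda_k$ is within $\rho$ of $z$. Every other $\lambda_j$ is then at least $2\Delta/3$ from $z$. So $k$ is determined by $z$, and \eqref{eq:key} gives
\begin{equation}
\label{eq:local}
\|w-w_ke_k\|\le\frac{3\rho}{2\Delta}\le\frac12,\qquad\text{whence}\qquad|w_k|^2\ge\frac34 .
\end{equation}

Suppose that two eigenvalues of $T$, counted with multiplicity, have the same index $k$. Place them first and last in (F2). The first column of $U$ is then a right eigenvector for one, and the last column is a left eigenvector for the other. By \eqref{eq:local}, row $k$ of the unitary matrix $U$ has squared length at least $\frac34+\frac34$, a contradiction. Thus the indices define a permutation $\pi$.

Finally, let $Tw=zw$ and $\hat v=Vw/\|Vw\|$, a unit eigenvector of $\hat A$. By \eqref{eq:local}, its distance $h$ from the line $\C v_k$ is at most $\|V(w-w_ke_k)\|/\|Vw\|\le3\kappa_0\rho/(2\Delta)$. Choose the phase so that $c=v_k^*\hat v\ge0$. Then $\|\hat v-v_k\|^2=2(1-c)\le2(1-c^2)=2h^2$, which gives the stated bound.
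\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $c_0=36C^2$, $c_1=2C$ and $c_2=6C$. The condition $M\ge M_1$ says exactly that the second term in \eqref{eq:eps} is at most the first. Together with $M\ge M_0$, this gives
\begin{equation}
\label{eq:final}
\varepsilon\le\frac{2CL^2}{\eta_\Psi}\sqrt{\frac nM}\le\frac{\Delta}{3\kappa_0(1+\|A\|)}\le1 .
\end{equation}
Apply Lemma~\ref{lem:operator}, and then Lemma~\ref{lem:spectral} with $\rho=\kappa_0\varepsilon$. This proves \eqref{eq:values} and \eqref{eq:vectors} without the factor $1+\|A\|$.
\end{proof}

\subsection{Extensions and remarks}

\begin{remark}[Regression without controls]
The computation in \cite[Lemma~6.4]{DC} concerns $S_{y\psi}S_{\psi\psi}^{-1}$, the regression of $y$ on $\psi$ alone. Our proof covers this estimator on deleting the regressor $u$ and setting $p=0$ and $K=1$. Then $M_1$ becomes $n\le M_0$, so for this estimator the printed theorem holds with no correction.
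\end{remark}

\begin{remark}[Layer marginals]
Invariance of $\mu$ was used only to make $y$ sub-Gaussian, a property that the cross-Gramian estimate in \cite[Lemma~6.3]{DC} also relies on. If $\mu$ is the marginal at one layer, the proof is unchanged provided that (R3) covers the lifted state at the next layer as well.
\end{remark}

\begin{remark}[Dictionaries that are not invariant]
Without Assumption~\ref{ass:inv}, take for $A$ the population least-squares matrix $\E[y\psi^*]G_\Psi^{-1}$. The residual $r$ is still orthogonal to $\psi$ and $u$. Dividing $y$, and hence $A$, by $1+\|A\|$ restores the sub-Gaussian bound on $A\psi$. The proof of Lemma~\ref{lem:operator} then gives $\|\hat A_M-A\|\le(1+\|A\|)\varepsilon$, and \eqref{eq:final} leaves room for this factor. So \eqref{eq:values} and \eqref{eq:vectors} hold as displayed for this target too.
\end{remark}

\section{Necessity of the Control Threshold}
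\label{sec:necessity}

We give two families of systems that satisfy all the assumptions, and in which every quantity entering $M_0$ is constant. For fixed $\delta$, the printed theorem would give errors $O(M^{-1/2})$ uniformly over each family.

\subsection{The control dimension}

\begin{proposition}[Order $p^2$ samples are needed]
\label{prop:p}
For each $p$ there is a system satisfying Assumptions~\ref{ass:inv}--\ref{ass:sep} and (R1)--(R4), with $N=\kappa_0=\eta_\Psi=\Delta=1$, $L=2$, $\eta=\frac14$ and $A=0$, such that the following holds. If $p\to\infty$, $p=o(M)$ and $M=o(p^2)$, then the regressors have full rank with probability tending to one, and
\[
\hat A_M=(1+o_P(1))\,p/M .
\]
In particular $\sqrt M\,|\hat A_M-A|\to\infty$ in probability, and \eqref{eq:values} fails.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $\{0,1\}^p$, let $F(x,u)=(x+u)\bmod2$, and let $\Psi(x)=(-1)^{x^{(1)}}$, where $x^{(1)}$ is the first coordinate. Let $u=0$ with probability $\frac12$, and otherwise let $u$ be uniform on $\{\pm1\}^p$. Then $\mu$ is invariant and $G_u=\frac12I$. We may take $L=2$, because the even moments of a Rademacher sum are at most those of a Gaussian of the same variance. Moreover $y=\psi$ if $u=0$ and $y=-\psi$ otherwise, so Assumption~\ref{ass:inv} holds and $A=0$.

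Let $X=(\psi_i)$ and $Y=(y_i)$ be row vectors, let $\Xi=[u_1\cdots u_M]$, and let $Q$ be the orthogonal projection onto the row space of $\Xi$. Lemma~\ref{lem:average} with $t=p$ shows that $\|S_{uu}-\frac12I\|\to0$ in probability. So, with probability tending to one, $S_{uu}\succeq\eta I$ and $Q$ has rank $p$. Row $i$ of $Q$ vanishes whenever $u_i=0$, and therefore $YQ=-XQ$. The least-squares residual is orthogonal to $X(I-Q)$, which gives
\[
\hat A_M\,(M-XQX^\top)=YX^\top+XQX^\top .
\]
Here $YX^\top$ is a sum of $M$ independent fair signs, so it is $O_P(\sqrt M)=o_P(p)$. Given $\Xi$ of rank $p$, the entries of $X$ are independent fair signs. Thus $XQX^\top$ has mean $p$ and variance $2\sum_{i\ne j}Q_{ij}^2\le2p$. Hence $XQX^\top=(1+o_P(1))p$, and the formula for $\hat A_M$ follows. Full rank follows from $XQX^\top<M$.
\end{proof}

\begin{remark}[The exactly affine case]
Definition~4.6 of \cite{DC} writes the lifted dynamics as $y=A\psi+Bu$. The example above shows that Assumption~\ref{ass:inv} does not imply this identity. If it is imposed, we are in the special case $r=0$ of our proof, and the threshold must still depend on $p$. Indeed, take $u$ uniform on $\{\pm2\}^p$ in the example, so that $y=\psi$ and $A=1$. For fixed $M$ and $p\to\infty$ we have $\Xi^\top\Xi/p\to4I$ in probability, so the pseudo-inverse solution $\hat A_M=X(X^\top X+\Xi^\top\Xi)^{-1}X^\top$ tends to $0$.
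\end{remark}

\subsection{The excitation level}

\begin{proposition}[Order $1/\eta$ samples are needed]
\label{prop:eta}
For each $\eta\in(0,\frac14)$ there is a system satisfying Assumptions~\ref{ass:inv}--\ref{ass:sep} and (R1)--(R4), with $N=L=2$, $p=\kappa_0=\eta_\Psi=\Delta=1$ and $A=\diag(1,0)$, such that \eqref{eq:vectors} fails with probability tending to one when $M\to\infty$ and $\eta M\to0$.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $\{\pm1\}$ and let $\Psi(x)=(1,x)^\top$. Let $u$ take the values $-2\eta,\,0,\,1$ with probabilities $\frac12,\,\frac12-\eta,\,\eta$, so that $\E u=0$ and $\E u^2>\eta$. Put $F(x,u)=-1$ if $u<0$ and $F(x,u)=1$ otherwise. Then $\mu$ is invariant, $\Psi(F(\cdot,u))$ is constant for each $u$, and $A=\diag(1,0)$.

With probability tending to one, the sample contains all four pairs in $\{\pm1\}\times\{-2\eta,0\}$ and no others. The regressors then have full rank, and $F(x_i,u_i)=1+u_i/\eta$ for every $i$. So the fit is exact, with $\hat A_M=\bigl(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\bigr)$. Its eigenvector $(1,1)^\top/\sqrt2$ is at distance $1/\sqrt2$ from both eigenspaces of $A$.
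\end{proof}

In both families $F$ is a function of $x+u$ on a finite set, so it has the form \eqref{eq:recurrence} for a suitable map $m$. If $\mu$ is read as a layer marginal, the data of Proposition~\ref{prop:p} already arise from $m=0$.

\section{Discussion}
\label{sec:discussion}

Lemma~\ref{lem:operator} separates two sources of error. Sampling the lifted state costs $\sqrt{n/M}$, and fitting the controls costs a further multiple of $(n+p)/M$. The original bounds describe the range in which the first cost dominates, and $M_1$ marks a point beyond which it does.

Three limitations remain. First, $M_1$ has the right order in $p$ when the other parameters are fixed, but we have not determined its order in $1/\eta$: the fourth power suffices and the first is necessary. Second, the numerical constants were chosen for ease of checking and are far from optimal. Third, we inherit from \cite{DC} the independence of the samples and of the state and control, both of which are idealisations for a transformer.

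\section{Conclusion}

The spectral identifiability bounds of Dhor and Chen follow from a scalar exponential moment, two normal equations and a Schur form. They hold with universal error constants once the sample is also large enough to fit the controls, and that proviso cannot be dropped.

\end{document}
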